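\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ser}{\Nat^\infty[\![X,\bar X]\!]}
\newcommand{\Prov}{\mathsf{Prov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\vin}{^{\mathrm{in}}}
\newcommand{\vout}{^{\mathrm{out}}}
\newcommand{\ok}{\mathit{ok}}

\title{Provenance of Reachability Cannot Be Maintained\\ by First-Order Semiring Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fact is inserted into a finite structure or deleted from it, the
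provenance of a query must be updated. For a first-order sentence this can be
done by evaluating a dual-indeterminate polynomial again. For recursive
queries one hopes to avoid a new evaluation, since the truth value of
reachability can be maintained by first-order update formulae.

We prove that this fails for provenance. We consider update programs of
polynomial size that handle annotations only through sum, product and star.
Their preprocessing is unrestricted, and their control may depend arbitrarily
on the history of updates. Over every $\omega$-continuous commutative semiring,
such a program needs circuits of depth $\Omega(\log n)$ per update to maintain
$s$--$t$-connectivity, even in undirected graphs. For absorptive semirings
this matches recomputation from scratch. For reachability games it needs depth
$n^{\Omega(1)}$. These bounds are unconditional. They follow from a new lemma
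which shows that a constant number of deletions can make any polynomial amount
of monotone preprocessing almost useless.
\end{abstract}

\section{Introduction}

Semiring provenance records how the answer to a query depends on the input
facts~\cite{GKT07}. Gr\"adel and Tannen~\cite{GT17} extended it to full
first-order logic by giving each fact a pair of tokens $x,\bar x$ with
$x\bar x=0$. They closed their paper with two topics. The first is
\emph{model update}. To obtain the provenance in a changed model, they go back
to a general polynomial that covers both models, and specialize it anew. The
second is \emph{recursion}: least fixed points and reachability games, whose
provenance is a formal power series~\cite{GT20}.

Here we put the two topics together. For a first-order sentence, a new
evaluation takes constant parallel time. For a recursive query it does not,
and this raises three questions.
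\begin{enumerate}
\item[(1)] Can the provenance of a recursive query be updated without
recursion, by first-order formulae evaluated in the semiring?
\item[(2)] Does it help to store further provenance information, of
polynomial size but of arbitrary complexity?
\item[(3)] If recursion cannot be avoided, how much of it is needed per update?
\end{enumerate}

For truth values, these questions belong to dynamic complexity, and the answers
are strikingly positive. First-order updates maintain reachability in acyclic
graphs~\cite{DS95}, in undirected graphs~\cite{PI97}, and, by a celebrated
theorem of Datta, Kulkarni, Mukherjee, Schwentick and Zeume, in all directed
graphs~\cite{DKMSZ18}. Hesse had earlier maintained numbers of walks by threshold
circuits of constant depth~\cite{Hes03}. The known lower bounds
for reachability restrict the update language or the auxiliary relations, for
instance by bounding their arity or by forbidding
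quantifiers~\cite{DS98,ZS15}.

For semirings, the depth of \emph{static} provenance circuits for Datalog has
been studied in~\cite{DMRT14,FKR25}. Recent work on view maintenance over
semirings gives conditional lower bounds on the update time of conjunctive
queries~\cite{CDOZ26,WH26}. Neither line answers our questions. In particular,
a static lower bound says nothing once precomputed values are available.
Indeed, the static bound for reachability holds already on acyclic graphs,
where we shall see that provenance can be updated in constant depth.

\subsection{Provenance under Updates}

The attraction of the semiring framework is that one computation serves for
costs, confidence scores, clearance levels and counts alike. This works because
the computation commutes with homomorphisms. We ask the same of updates. An
\emph{update program} keeps its data in registers. After each insertion or
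deletion it computes their new contents by a circuit with gates for sum,
product and star, of unbounded fan-in. The initial contents are arbitrary power
series in the tokens. The circuit may depend in any way on the sequence of
updates so far, but not on the annotations. The \emph{size} bounds the number
of registers and wires, and the \emph{depth} bounds the depth of one update.
First-order update formulae, with auxiliary relations of any arity, give
programs of polynomial size and constant depth.

In the following theorems $K$ is any $\omega$-continuous commutative semiring
and $n$ is the size of the universe. The precise definitions are in
Sect.~\ref{sec:model}.

\begin{theorem}\label{thm:conn}
For every $C$ there is an $\varepsilon>0$ such that, for all large $n$, every
update program of size at most $n^C$ that maintains the provenance of
$s$--$t$-connectivity over $K$ has depth at least $\varepsilon\log n$. This
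holds for directed and for undirected graphs.
\end{theorem}

For absorptive semirings, such as the tropical, Viterbi, fuzzy and access
control semirings, recomputation has depth $O(\log n)$. There the bound is
tight: polynomial storage saves at most a constant factor in depth. For the
games that underlie least fixed points, the bound is polynomial.

\begin{theorem}\label{thm:games}
There is an $\varepsilon>0$ such that, for every $C$ and all large $n$, every
update program of size at most $n^C$ that maintains the provenance of
reachability games over $K$ has depth at least $n^{\varepsilon}$. This holds
even if the program only handles deletions from the full structure, or only
insertions into the empty structure.
\end{theorem}

We also obtain a dichotomy for context-free path queries: polynomial size and
constant depth are possible exactly when the language is finite
(Corollary~\ref{cor:cfl}).

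The restriction to semiring operations is essential. With subtraction, or with
the law of the excluded middle, constant depth suffices for graph reachability
(Sect.~\ref{subsec:sanity}). Our theorems therefore do not give lower bounds
for the Boolean class DynFO. Nor do they concern programs that compare
annotations or rewrite the syntax of stored expressions.

\subsection{Intermezzo: Monotone Depth}
\label{subsec:depth}

Let $f$ be a monotone Boolean function. In the \emph{Karchmer--Wigderson game}
for $f$, Alice holds $x$ with $f(x)=1$ and Bob holds $y$ with $f(y)=0$. They
must agree on a coordinate $i$ with $x_i=1$ and $y_i=0$. The deterministic
communication complexity of this game equals the least depth of a monotone
circuit of fan-in two for $f$~\cite{KW90}. We use three published results.
\begin{enumerate}
\item[(KW)] There is a $\kappa>0$ such that, for large $m$, the game for
$s$--$t$-connectivity of undirected graphs on $m$ vertices needs at least
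$\kappa\log^2m$ bits~\cite{KW90}.
\item[(RM)] There is an $\eta>0$ such that, for large $m$, some function has a
monotone circuit of fan-in two with at most $m$ gates, while its game needs at
least $m^{\eta}$ bits~\cite{RM99}.
\item[(B)] If $Y$ is a multilinear polynomial of degree $j$ in independent
uniform $\pm1$ variables and $p\geq2$, then
$\|Y\|_p\leq(p-1)^{j/2}\|Y\|_2$ (Bonami's inequality, see
\cite[Ch.~9]{OD14}).
\end{enumerate}

After a few deletions, an update program has computed the answer by a shallow
circuit. We cannot apply (KW) to it directly, because its inputs are registers,
and a register may hold an arbitrarily hard function. The main work is to
remove this obstacle. Consider a long random path. We show that a register
which accepts the path can pin down only a constant number of its vertices.
Between two pinned vertices that are far apart, the register also accepts a
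detour through one of the edges that are about to be deleted. Hence it can
witness that the path crosses a cut only by locating the crossing almost
exactly, and locating the crossing is the hard part of the game.

The proof uses several ideas from the literature. The decomposition into pieces
with few fixed coordinates comes from lifting theorems~\cite{GPW17,GGKS18}.
The colouring step is a robust sunflower argument in the spirit
of~\cite{Ros14,LMMPZ22}, and the choice of the deleted facts resembles the
richness bounds for lopsided disjointness~\cite{MNSW98}. Monotone circuits with
oracles of small total measure were studied in~\cite{KO18}. Our registers are
subject to no such restriction.

\section{Updates Interpreted in Commutative Semirings}
\label{sec:model}

\subsection{Provenance of Reachability}

All semirings are commutative and satisfy $0\neq1$. Write $a\leq b$ if $a+c=b$
for some $c$. A semiring is \emph{$\omega$-continuous} if $\leq$ is a partial
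order in which increasing sequences have suprema, and these are preserved by
sum and product. Countable sums are then defined, and so is
$a^*=\sum_{i\geq0}a^i$. It is \emph{absorptive} if $1+a=1$ for all $a$.

Fix a universe with $n$ elements, two of which are named $s$ and $t$. Let $X$
be the set of all possible facts, and identify each fact with its positive
token. A structure is a subset $G\subseteq X$. Let $\Ser$ be the semiring of
formal power series over $X\cup\bar X$ with coefficients in
$\Nat\cup\{\infty\}$, modulo $x\bar x=0$~\cite{GT20}. A
\emph{$K$-valuation} is a map $f:X\cup\bar X\to K$ with $f(x)f(\bar x)=0$ for
all $x$. It gives every series a value in the $\omega$-continuous semiring $K$.

We study two queries.
\begin{enumerate}
\item \emph{Connectivity.} The facts are the directed, or the undirected,
edges. The provenance $\Prov_G$ is the sum, over all walks from $s$ to $t$ in
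$G$, of the product of the tokens on the walk.
\item \emph{Reachability games.} The facts are the triples $R(u,v,w)$. At
position $u$, Player~0 chooses a fact $R(u,v,w)\in G$, and Player~1 chooses to
continue at $v$ or at $w$. Player~0 wins on reaching $t$. The query asks whether
she wins from $s$, that is,
\[
\bigl[\mathbf{lfp}\,W u.\; u=t\vee\exists v\exists w\,
(R(u,v,w)\wedge Wv\wedge Ww)\bigr](s).
\]
The provenance $\Prov_G$ is the sum, over all finite derivation trees of $Ws$,
of the product of the tokens used in the tree.
\end{enumerate}
In both cases we write $F:2^X\to\{0,1\}$ for the monotone function that says
whether the query holds.

\subsection{Update Programs}

\begin{definition}
An \textbf{update program} of size $N$ and depth $d$ consists of
\begin{enumerate}
\item an initial structure and at most $N$ registers, with arbitrary initial
contents in $\Ser$;
\item for every non-empty sequence of insertions and deletions of single facts,
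a circuit with at most $N$ wires and depth at most $d$, which is executed after
the last update of the sequence.
\end{enumerate}
The inputs of a circuit are the registers, the tokens and the constants $0,1$.
Its gates compute sums and products of any fan-in, and stars. Its outputs are
the new contents of the registers.

The program \textbf{maintains the provenance over $K$} if, at all times, the
first register and $\Prov_G$ have the same value under every $K$-valuation,
where $G$ is the current structure.
\end{definition}

A program that maintains the series $\Prov_G$ itself maintains it over every
$K$. Correctness over one particular $K$ is a weaker demand, and our lower
bounds apply to this weaker demand.

\begin{example}
Suppose that finitely many auxiliary relations carry annotations, and that each
is redefined after an update by a first-order formula with the changed tuple as
a parameter. Evaluate these formulae as in~\cite{GT17}: $\vee$ and $\exists$
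are sums, $\wedge$ and $\forall$ are products, and negative literals carry
annotations of their own. This is an update program of polynomial size and
constant depth. It remains one if the formulae also refer to an order, to
arithmetic, or to ordinary Boolean relations computed in any way from the
history. Such relations only affect the wiring.
\end{example}

\subsection{Sanity Checks}
\label{subsec:sanity}

The model is strong enough to express the classical algorithms for insertions
and for acyclic graphs~\cite{DS95,PI97}.

\begin{proposition}\label{prop:upper}
The following can be done in polynomial size.
\begin{enumerate}
\item[\rm(a)] The provenance of directed connectivity can be maintained in
constant depth if there are only insertions, and also if the graph is always
acyclic.
\item[\rm(b)] Over an absorptive semiring, the provenance of connectivity can be
maintained in depth $O(\log n)$, and that of reachability games in depth $O(n)$.
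\end{enumerate}
\end{proposition}

\begin{proof}
(a) Store the sum $W_{uv}$ over all walks from $u$ to $v$. When $(a,b)$ is
inserted, add $W_{ua}(x_{ab}W_{ba})^*x_{ab}W_{bv}$ to $W_{uv}$. When $(a,b)$ is
deleted from an acyclic graph, let $Y$ be the set of vertices that reach $a$.
Only the entries with $u\in Y$ and $v\notin Y$ change. A path from such a $u$ to
such a $v$ leaves $Y$ exactly once. So the new entry is
$\sum W_{uy}x_{yz}W_{zv}$, summed over the remaining edges with $y\in Y$ and
$z\notin Y$.

(b) A walk that repeats a vertex is absorbed by a shorter one. The same holds
for a derivation tree that repeats a position on a branch. So it suffices to
square the matrix of tokens, with ones on the diagonal, $\lceil\log n\rceil$
times, or to apply the rule for $W$ for $n$ rounds.
\end{proof}

Subtraction changes the picture. The following is the argument
of~\cite{Hes03}, applied to tokens.

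\begin{proposition}\label{prop:ring}
If circuits may use rational constants, then the sum over all walks of length at
most $n$ from $s$ to $t$ in a directed graph can be maintained in polynomial
size and constant depth.
\end{proposition}

\begin{proof}
Let $M$ be the matrix of tokens of the current edges. Store the coefficients of
$W=(1-zM)^{-1}$ modulo $z^{n+1}$. If $M_{ab}$ changes by $\delta=\pm x_{ab}$,
then $W_{uv}$ changes by
$\sum_{i<n}(z\delta)^{i+1}W_{ua}W_{ba}^iW_{bv}$ modulo $z^{n+1}$. This
expression is a polynomial in $z$ of degree $O(n^2)$. Its coefficients are
obtained by evaluating it at $O(n^2)$ rational points and interpolating.
\end{proof}

The law of the excluded middle has the same effect. Suppose we only ask for
correctness under Boolean valuations with $f(\bar x)=\neg f(x)$. Then we can run
the program of~\cite{DKMSZ18} on the graph $\{x\in G:f(x)=1\}$, storing each
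bit together with its complement. This has constant depth.

\subsection{From Provenance to Monotone Circuits}

The \emph{Boolean reading} of a series $Q\in\Ser$ is the monotone function
$Q^b:2^X\to\{0,1\}$ with $Q^b(H)=1$ if, and only if, $Q$ has a monomial all of
whose tokens belong to $H$. It turns sums into disjunctions, products into
conjunctions, and stars into the constant $1$. Moreover,
$\Prov_G^b(H)=F(G\cap H)$. For $D\subseteq X$, put $F_{-D}(H)=F(H\setminus D)$.

\begin{proposition}\label{prop:boolean}
Suppose that a program of size $N$ and depth $d$ maintains the provenance over
some $\omega$-continuous $K$. Then there is a family $\cG$ of at most $N+|X|$
monotone functions with the following property. For every $D\subseteq X$, the
function $F_{-D}$ is computed from $\cG$ and constants by a circuit of
$\wedge$- and $\vee$-gates, of fan-in at most $N$ and depth at most $|D|\cdot d$.
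\end{proposition}

\begin{proof}
Given $H\subseteq X$, consider the $K$-valuation that maps the tokens in $H$ to
$1$ and all others to $0$. The value of a series $Q$ is $0$ if $Q^b(H)=0$.
Otherwise it is at least $1$, and hence not $0$. So the first register always has
the same Boolean reading as $\Prov_G$.

Insert facts until $G=X$. Let $\cG$ consist of the variables and the Boolean
readings of the registers at this moment. Now delete the facts of $D$ one by one,
compose the $|D|$ update circuits, and take Boolean readings.
\end{proof}

\noindent\textbf{Remark.}
Only the Boolean reading of $\Prov_G$ matters. So the lower bounds also hold for
the sum over simple paths, and for the polynomial of
Proposition~\ref{prop:ring}. If $K$ is absorptive and has an element
$a\neq0,1$, we do not even need facts annotated with $0$. Map $H$ to $1$, the
rest of $X$ to $a$, and $\bar X$ to $0$. Then $Q$ has value $1$ if $Q^b(H)=1$,
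and value at most $a$ otherwise.

\section{What the Registers Can Know}
\label{sec:core}

The size of $D$ has to depend on the size of $\cG$, since $\cG$ could contain
$F_{-D}$ for all $D$ of some fixed size. We now show that a constant number of
deletions is nevertheless enough. In this section $n$ denotes the size of a
\emph{pool} $V$, from which we shall later build the universe.

\subsection{Placements and Requests}

Let $\Pi$ be a set of $L$ \emph{slots}. A \emph{placement} is a map
$P:\Pi\to V$, and a \emph{colouring} is a map $c:V\to\{0,1\}$. We shall also
choose two small disjoint sets $S_0,S_1\subseteq V$, whose elements we call
\emph{bridges}. Throughout, $S=S_0\cup S_1$.

It may help to think of $\Pi$ as the positions on a path, of $c$ as a cut, and
of a bridge in $S_\tau$ as a place where the path may change from colour $\tau$
to colour $1-\tau$. A request asks for a placement with prescribed colours, except
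that it must use some bridges, and it leaves a wide choice of slots for each.

\begin{definition}
Fix an integer $\ell\geq1$. Let $I\subseteq\Pi$ and $\gamma:I\to\{0,1\}$. A
\textbf{request} for $(I,\gamma)$ consists of
\begin{enumerate}
\item pairwise disjoint sets $J_1,\dots,J_r\subseteq\Pi\setminus I$ of size
$\ell$, where $0\leq r\leq|I|+1$;
\item types $\tau_1,\dots,\tau_r\in\{0,1\}$;
\item for each $\mathbf i=(i_1,\dots,i_r)\in J_1\times\dots\times J_r$, a
\emph{demand} $\lambda_{\mathbf i}:\Pi\setminus\{i_1,\dots,i_r\}\to\{0,1\}$ that
extends $\gamma$.
\end{enumerate}
A placement $P$ \textbf{meets} the request, with respect to $(c,S_0,S_1)$, if
for some $\mathbf i$ we have $P(i_q)\in S_{\tau_q}$ for all $q\leq r$, while every
other slot $j$ satisfies $P(j)\notin S$ and $c(P(j))=\lambda_{\mathbf i}(j)$.

A \textbf{scheme} assigns one request to each of some of the pairs
$(I,\gamma)$. The remaining pairs are its \textbf{conflicts}.
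\end{definition}

\subsection{The Core Lemma}

\begin{lemma}\label{lem:core}
For every $C\geq1$ there is a $k$, and for every $\theta>0$ there is then a $T$,
such that the following holds for all large $n$. Let $L\leq n^{1/10}$ and
$\ell\geq n^\theta$, fix a scheme, and let $\cA$ be a family of at most $n^C$ sets
of injective placements. Then there are disjoint sets $S_0,S_1$ with $|S|=T$,
a set of \emph{regular} placements and a set of \emph{regular} colourings such
that:
\begin{enumerate}
\item[\rm(a)] At least half of all placements are regular. Regular placements
are injective and avoid $S$.
\item[\rm(b)] The fraction of colourings that are not regular is less than
$2^{-n^{1/4}}$.
\item[\rm(c)] For every $A\in\cA$ and every regular $P\in A$ there is a set $I$
of at most $k$ slots with the following property. If $c$ is regular and
$(I,c\circ P|_I)$ is not a conflict, then some $P'\in A$ meets its request.
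\end{enumerate}
\end{lemma}

\begin{proof}
For a set $B$ of placements and a partial placement $\rho$ defined on $|\rho|$
slots, let $B_\rho$ be the set of members of $B$ that extend $\rho$, and let
\[
\delta(B\mid\rho)=|B_\rho|\,/\,n^{L-|\rho|}.
\]
We write $\delta(B)$ when $\rho$ is empty. Put
\[
\alpha=n^{-C-1},\qquad \phi(j)=\tfrac1{10}\ln(j+1),\qquad
k=\lfloor e^{10(C+1)}\rfloor .
\]

\medskip\noindent\emph{Step 1: pieces.}
We decompose each $A\in\cA$. Start with $B=A$. As long as $\delta(B)\geq\alpha$,
choose a $\rho$ that maximizes $\delta(B\mid\rho)\,n^{-\phi(|\rho|)}$. Call
$Q=B_\rho$ a \emph{piece} with \emph{core} $\rho$, and remove it from $B$. What
is left at the end is the \emph{remainder} of $A$.

Comparison with the empty partial placement gives
$1\geq\delta(Q\mid\rho)\geq\alpha\,n^{\phi(|\rho|)}$. Hence $|\rho|\leq k$ and
$\delta(Q\mid\rho)\geq\alpha$. By maximality, every $\rho'\supseteq\rho$ satisfies
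\begin{equation}\label{eq:max}
\delta(Q\mid\rho')\;\leq\;\delta(Q\mid\rho)\;n^{\phi(|\rho'|)-\phi(|\rho|)} .
\end{equation}
No core occurs twice for the same $A$. So there are at most
$n^C(Ln+1)^k\leq n^{C+2k}$ pieces altogether.

A \emph{task} consists of a piece $Q$, whose core $\rho$ has domain $I$, and a map
$\gamma:I\to\{0,1\}$ such that $(I,\gamma)$ has a request. There are at most
$2^kn^{C+2k}$ tasks.

\medskip\noindent\emph{Step 2: bridges.}
Let $T_0=\lceil2(C+2k+1)/\theta\rceil$ and $T=2(k+1)T_0$. For each $\tau\in\{0,1\}$
and each $q\in\{1,\dots,k+1\}$, draw a group $S_{\tau,q}$ of $T_0$ elements of $V$. All
draws are uniform and independent. Let $S_\tau=\bigcup_qS_{\tau,q}$. With probability
$1-o(1)$, the $T$ elements are distinct.

Fix a task. We try to construct $\rho=\rho_0\subset\rho_1\subset\dots\subset\rho_r$,
where $\rho_q$ extends $\rho_{q-1}$ by mapping one slot $i_q\in J_q$ into
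$S_{\tau_q,q}$, so that
\begin{equation}\label{eq:half}
\delta(Q\mid\rho_q)\;\geq\;\tfrac12\,\delta(Q\mid\rho_{q-1}).
\end{equation}
Ties are broken by a fixed rule, so $\rho_{q-1}$ depends only on the groups with
second index less than $q$.

Suppose that $\rho_{q-1}$ has been constructed. Let $U$ be the set of $w\in V$ such
that, for every $i\in J_q$, the extension by $i\mapsto w$ violates~\eqref{eq:half}.
Put $u=|U|/n$. For $P$ uniform in $Q_{\rho_{q-1}}$, $i\in J_q$ and $w\in U$, we have
$\Pr[P(i)=w]<1/(2n)$. So the number $\nu(P)$ of slots $i\in J_q$ with $P(i)\in U$ has
expectation at most $\ell u/2$. By Markov's inequality, at least a third of
$Q_{\rho_{q-1}}$ satisfies $\nu(P)\leq3\ell u/4$. For a uniform extension of
$\rho_{q-1}$ to all slots, however, $\nu$ is binomial with mean $\ell u$. The Chernoff
bound gives
\[
\tfrac13\,2^{-k}\alpha\;\leq\;\tfrac13\,\delta(Q\mid\rho_{q-1})\;\leq\;e^{-\ell u/32}.
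\]
Thus $u=O(\log n/\ell)$, and $u\leq n^{-\theta/2}$ for large $n$.

The construction fails at stage $q$ only if $S_{\tau_q,q}\subseteq U$. This has
probability at most $u^{T_0}\leq n^{-(C+2k+1)}$. Summed over all tasks and stages, the
probability of failure is $o(1)$. We fix a choice of $T$ distinct bridges for which
the construction succeeds for every task.

\medskip\noindent\emph{Step 3: colours.}
Fix a task again, with its $\rho_r$ and $\mathbf i=(i_1,\dots,i_r)$. Let $\Pi'$ be
the set of slots on which $\rho_r$ is undefined. Let $J\subseteq\Pi'$ have size
$j\geq1$. Since $r\leq|\rho|+1$,
\[
\phi(|\rho|+r+j)-\phi(|\rho|)\;\leq\;\tfrac1{10}\ln(2+j)\;\leq\;j/5 .
\]
(This is the reason for the logarithmic weight $\phi$: the number of bridges grows
with the core, but their total cost stays bounded.) For $P$ uniform in $Q_{\rho_r}$ and
any $\xi:J\to V$, we obtain from~\eqref{eq:max} and~\eqref{eq:half} that
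\[
\Pr[P|_J=\xi]\;=\;n^{-j}\,\frac{\delta(Q\mid\rho_r\cup\xi)}{\delta(Q\mid\rho_r)}
\;\leq\;2^{k+1}n^{-4j/5}.
\]
In particular, $P$ maps some slot of $\Pi'$ into $S$ with probability at most
$LT\,2^{k+1}n^{-4/5}\leq1/2$. Let $Q'$ be the set of those $P\in Q_{\rho_r}$ that do
not. From now on $P$ is uniform in $Q'$. For large $n$,
\begin{equation}\label{eq:spread}
\Pr[P|_J=\xi]\;\leq\;2^{k+2}n^{-4j/5}\;\leq\;n^{-3j/4}.
\end{equation}

For a colouring $c$, define
\[
Z(c)=\mathbb E_{P}\prod_{i\in\Pi'}\bigl(1+(-1)^{\lambda_{\mathbf i}(i)+c(P(i))}\bigr).
\]
If $Z(c)\neq0$, then some $P\in Q'$ has the demanded colours on all of $\Pi'$.
Expanding the product gives $Z=1+\sum_{\emptyset\neq J\subseteq\Pi'}\pm Y_J$, where
\[
Y_J(c)=\sum_{W\subseteq V,\;|W|=|J|}\Pr[P(J)=W]\prod_{w\in W}(-1)^{c(w)} .
\]
Here we used that $P$ is injective. The coefficients of $Y_J$ sum to $1$, and
by~\eqref{eq:spread} each is at most $j!\,n^{-3j/4}$, where $j=|J|$. Hence
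$\|Y_J\|_2^2\leq j!\,n^{-3j/4}$ for uniform $c$. By (B) with $p=n^{1/3}$,
\[
\|Z-1\|_p\;\leq\;\sum_{j\geq1}\binom Lj\,p^{j/2}\sqrt{j!}\;n^{-3j/8}
\;\leq\;\sum_{j\geq1}\bigl(Ln^{-5/24}\bigr)^j\;\leq\;\tfrac12 .
\]
Therefore $\Pr_c[Z(c)=0]\leq\mathbb E_c|Z-1|^p\leq2^{-n^{1/3}}$.

\medskip\noindent\emph{Step 4: conclusion.}
Call $c$ regular if $Z(c)\neq0$ for every task. A union bound gives (b). Call $P$
regular if it is injective, avoids $S$ and lies in no remainder. The fraction of
placements that are not regular is at most $L^2/n+LT/n+n^C\alpha$, which gives (a).

For (c), a regular $P\in A$ lies in a piece $Q$ of $A$. Let $I$ be the domain of its
core. If $\gamma=c\circ P|_I$ has a request, then $Q$ and $\gamma$ form a task. As $c$
is regular, some $P'\in Q'$ has the demanded colours on $\Pi'$. This $P'$ avoids $S$ on
$\Pi'$ and has bridges of the right types at $i_1,\dots,i_r$. On $I$ it agrees with $P$,
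so there it avoids $S$ and has the colours $\gamma$. Thus $P'$ meets the request.
\end{proof}

\subsection{From Circuits to Protocols}

We next relate schemes to queries.

\begin{definition}
An \textbf{encoding} of a scheme in a monotone function $F:2^X\to\{0,1\}$ consists of
a fact $e_v$ for each $v\in V$, a structure $H(P)$ for each injective placement $P$,
and a structure $H(c,S_0,S_1)$ for each colouring $c$ and all disjoint
$S_0,S_1\subseteq V$. With $D=\{e_v:v\in S\}$, we require:
\begin{enumerate}
\item[(E1)] if $P$ avoids $S$, then $F_{-D}(H(P))=1$;
\item[(E2)] $F_{-D}(H(c,S_0,S_1))=0$;
\item[(E3)] if $P$ meets a request of the scheme with respect to $(c,S_0,S_1)$, then
$H(P)\subseteq H(c,S_0,S_1)$.
\end{enumerate}
\end{definition}

Let $\Lambda$ be a set of \emph{labels}. In the \emph{conflict game}, Alice holds a
map $a:\Pi\to\Lambda$ and Bob holds a map $\beta:\Pi\times\Lambda\to\{0,1\}$. Both
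must learn a set $I\subseteq\Pi$, the labels $a|_I$ and the colours
$\gamma(j)=\beta(j,a(j))$ for $j\in I$, such that $(I,\gamma)$ is a conflict. This game
does not mention registers, deletions or the pool.

\begin{proposition}\label{prop:protocol}
For all $C\geq1$ and $\theta>0$ there is a $T$ such that the following holds for large
$n$. Let $L\leq n^{1/10}$, $\ell\geq n^\theta$ and $L|\Lambda|\leq n^{1/4}$. Suppose
that a scheme is encoded in $F$, and let $\cG$ be any family of at most $n^C$ monotone
functions on $2^X$.

Then there is a set $S\subseteq V$ of size $T$ with the following property, where
$D=\{e_v:v\in S\}$. If $F_{-D}$ is computed from $\cG$ and constants by a monotone
circuit of fan-in at most $n^C$ and depth $h$, then the conflict game has a
deterministic protocol with $O((h+1)\log n)$ bits. The implied constant depends only
on $C$.
\end{proposition}

\begin{proof}
For $g\in\cG$, let $A_g$ be the set of injective placements $P$ with $g(H(P))=1$.
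Apply Lemma~\ref{lem:core} to these sets.

For $\sigma:\Pi\times\Lambda\to V$ and $a:\Pi\to\Lambda$, let $P_{\sigma,a}$ be the
placement $j\mapsto\sigma(j,a(j))$. Say that $\sigma$ \emph{suits} $a$ if $\sigma$ is
injective and $P_{\sigma,a}$ is regular. For a uniform $\sigma$ the placement is
uniform, so $\sigma$ suits $a$ with probability at least $1/2-n^{-1/2}\geq1/3$. There
are at most $2^{n^{1/4}}$ maps $a$. Since $2^{n^{1/4}}(2/3)^n<1$, there is a list of $n$
maps $\sigma$ such that every $a$ is suited by one of them. The protocol has three
phases.

First, Alice names a $\sigma$ on the list that suits $a$, and she puts
$P=P_{\sigma,a}$. Bob chooses a regular colouring $c$ with $c\circ\sigma=\beta$. There
is one by Lemma~\ref{lem:core}(b), because the colourings with $c\circ\sigma=\beta$ form
a fraction $2^{-L|\Lambda|}\geq2^{-n^{1/4}}$ of all colourings.

Second, by (E1) and (E2) the circuit accepts $H(P)$ and rejects $H(c,S_0,S_1)$. The
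players walk down from its output. At a $\vee$-gate Alice names an input that is true
on her structure, and at a $\wedge$-gate Bob names one that is false on his. After at
most $h\lceil C\log n\rceil$ bits they reach a function $g\in\cG$ with
\[
g(H(P))=1\qquad\text{and}\qquad g(H(c,S_0,S_1))=0 .
\]

Third, Alice sends the set $I$ that Lemma~\ref{lem:core}(c) provides for $P\in A_g$,
together with $a|_I$. Bob replies with the colours $\gamma(j)=\beta(j,a(j))=c(P(j))$
for $j\in I$. This takes $O(k\log n)$ bits.

If $(I,\gamma)$ had a request, then some $P'\in A_g$ would meet it. By (E3) and
monotonicity, $g(H(c,S_0,S_1))\geq g(H(P'))=1$, a contradiction. So $(I,\gamma)$ is a
conflict.
\end{proof}

\section{The Lower Bounds}
\label{sec:lower}

Both applications use the universe
\[
\{s,t\}\cup\{v\vin,v\vout:v\in V\}.
\]
Its size is $2n+2$. The change from $n$ to $2n+2$, and the additional $|X|$ functions
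in Proposition~\ref{prop:boolean}, are absorbed by enlarging $C$. Surplus elements of a
universe are left unused: their facts belong to none of the structures below.

A triple $(c,S_0,S_1)$ colours this universe as follows. The element $s$ has colour $0$
and $t$ has colour $1$. For $v\notin S$, both $v\vin$ and $v\vout$ have colour $c(v)$.
For $v\in S_\tau$, the element $v\vin$ has colour $\tau$ and $v\vout$ has colour
$1-\tau$.

\subsection{Connectivity}

\begin{proof}[Proof of Theorem~\ref{thm:conn}]
The proof is the same for directed and for undirected edges. Take $\kappa$ from (KW),
and put
\[
\theta=\kappa/20,\qquad \ell=\lceil n^\theta\rceil,\qquad
m=\lfloor n^{1/10}\rfloor,\qquad \Pi=\Lambda=\{1,\dots,m\}.
\]

\emph{The scheme.} Given $(I,\gamma)$, extend $\gamma$ by $\gamma(0)=0$ and
$\gamma(m+1)=1$. A \emph{switch} is a pair $i<i'$ of consecutive elements of
$I\cup\{0,m+1\}$ with $\gamma(i)\neq\gamma(i')$. The pair $(I,\gamma)$ is a conflict if
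some switch has $i'-i\leq\ell$.

Otherwise we define its request. There are at most $|I|+1$ switches. For the $q$-th
switch $i<i'$, let $J_q=\{i+1,\dots,i+\ell\}$ and $\tau_q=\gamma(i)$. Given $i_q\in J_q$,
demand colour $\gamma(i)$ between $i$ and $i_q$, and colour $\gamma(i')$ between $i_q$
and $i'$. Between consecutive elements of the same colour, demand that colour.

\emph{The encoding.} Let $e_v$ be the edge from $v\vin$ to $v\vout$. Let $H(P)$ be the
path
\[
s,\;P(1)\vin,\;P(1)\vout,\;P(2)\vin,\;\dots,\;P(m)\vout,\;t .
\]
Let $H(c,S_0,S_1)$ consist of all edges whose ends have the same colour, and the edges
$e_v$ with $v\in S$. Condition (E1) is clear. Once $D$ is removed, all edges of
$H(c,S_0,S_1)$ preserve the colour, which gives (E2). If $P$ meets a request, then the
colour along $H(P)$ changes only on the edges $e_{P(i_q)}$. This gives (E3).

By Propositions~\ref{prop:boolean} and~\ref{prop:protocol}, a program of depth $d$
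yields a protocol for the conflict game with $O((Td+1)\log n)$ bits.

\emph{The reduction.} We use this protocol to play the Karchmer--Wigderson game for
undirected connectivity from $s'$ to $t'$ on the vertex set $\Lambda$. Alice chooses
vertices $s'=u_0,u_1,\dots,u_{m+1}=t'$ such that consecutive ones are equal or adjacent
in her graph. She sets $a(j)=u_j$. Bob colours a vertex $0$ if it lies in the component
of $s'$ in his graph, and $1$ otherwise. He lets $\beta(j,u)$ be the colour of $u$.

A conflict gives both players indices $i<i'\leq i+\ell$ together with $u_i$ and
$u_{i'}$, and these vertices have different colours. They continue by binary search, in
which Alice sends a middle vertex and Bob sends its colour. They end with consecutive
vertices of different colours. These are adjacent in Alice's graph and not in Bob's.
The search costs at most
\[
\lceil\log\ell\rceil\,(\lceil\log m\rceil+1)=(\kappa/2+o(1))\log^2m
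\]
bits. By (KW), the protocol for the conflict game must use at least
$(\kappa/2-o(1))\log^2m$ bits. Since $T$ depends only on $C$, it follows that
$d\geq\varepsilon\log n$ for some $\varepsilon>0$ that depends only on $C$.
\end{proof}

\noindent\textbf{Remark.}
The proof shows that some $T$ consecutive deletions have total depth $\Omega(\log n)$.
The deleted edges can be inserted again, and the argument can then be repeated with the
new contents of the registers. So the bound also holds for the average depth over long
sequences of updates.

\subsection{Reachability Games}

A game can host an arbitrary monotone circuit. This turns every static depth bound into
a dynamic one.

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Put $\theta=1/20$, $\ell=\lceil n^{1/20}\rceil$ and $m=\lfloor n^{1/20}/2\rfloor$. By
(RM) there is a function $f$ whose game needs $m^\eta$ bits and which has a monotone
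circuit of fan-in two with at most $m$ gates. We count input gates as gates.

Replace each gate $g$ by a \emph{chain} of slots $(g,1),\dots,(g,\ell)$. Then
$L\leq m\ell\leq n^{1/10}$. For $i<\ell$, both children of $(g,i)$ are $(g,i+1)$. If $g$
has inputs $g'$ and $g''$, the children of $(g,\ell)$ are $(g',1)$ and $(g'',1)$. If $g$
is an input gate, then $(g,\ell)$ is a leaf. The \emph{root} $o$ is the first slot of
the output gate.

\emph{The scheme.} Given $(I,\gamma)$, let $U_0$ consist of the output gate and all gates
that have a slot in $I$ of colour $0$. Let $U_1$ consist of the gates that have a slot in
$I$ of colour $1$. The pair has a request if $U_0\cap U_1=\emptyset$ and every
$g\in U_0$ is an internal gate with an input $g^+\notin U_1$. Otherwise it is a conflict.

To define the request, put $U_2=\{g^+:g\in U_0\}\setminus U_0$. The sets $J_q$ are the
chains of the gates in $U_2$, all of type $0$. They are disjoint from $I$, and there are
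at most $|U_0|\leq|I|+1$ of them. On the chains of $U_0$ we demand colour $0$. On $J_q$ we
demand $0$ before $i_q$ and $1$ after it. Everywhere else we demand $1$. These demands
extend $\gamma$.

\emph{The encoding.} Let $e_v=R(v\vin,v\vout,v\vout)$. The structure $H(P)$ contains
\begin{itemize}
\item $R(s,P(o)\vin,P(o)\vin)$, and $e_{P(j)}$ for every slot $j$;
\item $R(P(j)\vout,P(j')\vin,P(j'')\vin)$ for every slot $j$ with children $j',j''$;
\item $R(P(j)\vout,t,t)$ for every leaf $j$.
\end{itemize}
Call a fact $R(u,v,w)$ \emph{safe} unless $u$ has colour $0$ and both $v$ and $w$ have
colour $1$. Let $H(c,S_0,S_1)$ consist of all safe facts and the facts $e_v$ with $v\in S$.

Condition (E1) follows by induction from the leaves. When only safe facts are present,
Player~1 can keep a play from $s$ within colour $0$. This gives (E2).

For (E3), let $P$ meet a request. The root lies on a chain of $U_0$, so the fact at $s$
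is safe. Each $e_{P(j)}$ is safe unless $P(j)$ is a bridge. Now suppose that $P(j)\vout$
has colour $0$. Then $j$ lies on a chain of $U_0$, or on some $J_q$ before $i_q$. If $j$
is not the last slot of its chain, then its child $j'$ has $P(j')\vin$ of colour $0$.
Otherwise $j=(g,\ell)$ with $g\in U_0$. Then $j$ is not a leaf, and its child
$j'=(g^+,1)$ has $P(j')\vin$ of colour $0$, because $g^+\in U_0\cup U_2$. In both cases
the fact at $P(j)\vout$ is safe.

\emph{The reduction.} Let $\Lambda=\{0,1\}$. In the game for $f$, Alice holds $x$ and Bob
holds $y$. Alice labels the slots of $g$ with the value $g(x)$. Bob sets
$\beta((g,i),b)=0$ if $b=1$ and $g(y)=0$, and $\beta((g,i),b)=1$ otherwise. Call $g$
\emph{critical} if $g(x)=1$ and $g(y)=0$. Then $\beta(j,a(j))=0$ exactly on the chains of
critical gates.

The output gate is critical, and every critical internal gate has a critical input. For
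the conflict $(I,\gamma)$ that the players find, the gates in $U_0$ are critical and
those in $U_1$ are not. So the only possible reason for the conflict is that $U_0$
contains an input gate. This gate solves the game for $f$.

By Propositions~\ref{prop:boolean} and~\ref{prop:protocol},
$m^\eta=O((Td+1)\log n)$. So the theorem holds with $\varepsilon=\eta/21$. If the program
starts from the full structure, we have used only deletions.

\emph{Insertions only.} Add positions $z_{q,w}$ and $\ok_{q,v}$ for $1\leq q\leq T$ and
$v,w\in V$, and write $\ok_{0,v}=t$. The universe still has size $O(n)$, so the exponent
$C$, and with it $T$, can be fixed beforehand. Insert all facts over the old positions
except the $e_v$. In place of $e_v$, insert $e'_v=R(v\vin,v\vout,\ok_{T,v})$. Also insert
the auxiliary facts
\[
R(\ok_{q,v},\ok_{q-1,v},z_{q,w})\qquad\text{for all $q$ and all }w\neq v .
\]
Take the Boolean readings of the registers at this moment. In them, substitute the
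variable $e_v$ for $e'_v$, keep the other old facts as variables, set the auxiliary facts
and all facts $R(z_{q,w},t,t)$ to true, and set the remaining facts to false. Let $\cG$
consist of the resulting monotone functions and the variables.

Let $S=\{w_1,\dots,w_T\}$ be the set given by Proposition~\ref{prop:protocol}, and insert
the $T$ facts $R(z_{q,w_q},t,t)$. Player~0 now wins from $\ok_{T,v}$ exactly when
$v\notin S$. So the output computes $F_{-D}$ from $\cG$ in depth $Td$, and the bound
follows as before.
\end{proof}

\subsection{Path Queries}

Let $\mathcal L$ be a context-free language. Its \emph{path query} asks whether a
directed graph with labelled edges has a walk from $s$ to $t$ whose label lies in
$\mathcal L$. The provenance is the sum over these walks. Counting each walk once per
parse tree would not change the Boolean reading.

\begin{corollary}\label{cor:cfl}
Let $K$ be $\omega$-continuous. If $\mathcal L$ is finite, then the provenance of its path
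query can be maintained over $K$ in polynomial size and constant depth. If $\mathcal L$ is
infinite, then polynomial size requires depth $\Omega(\log n)$.
\end{corollary}

\begin{proof}
For finite $\mathcal L$, the provenance is a sum of polynomially many products of tokens.
For infinite $\mathcal L$, the pumping lemma gives words with $uv^iwx^iy\in\mathcal L$ for
all $i\geq0$, where $vx$ is not empty. Reversing all words and edges if necessary, we may
assume that $v$ is not empty.

Take a complete directed graph with source $s'$ and target $t'$. Replace each edge by a
fresh path labelled $v$. Add a path labelled $u$ from $s$ to $s'$, a path labelled $w$ from
$t'$ to a vertex $z$, a cycle labelled $x$ at $z$, and a path labelled $y$ from $z$ to $t$.
An empty word identifies the two ends of its path.

In the Boolean reading, identify the first fact of each $v$-path with the variable of the
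edge it replaces. Set the other facts of the construction to true, and all remaining facts
to false. The path query then becomes connectivity from $s'$ to $t'$, and the deletion of
an edge becomes the deletion of one fact. The universe has grown only quadratically. So we
obtain the conclusion of Proposition~\ref{prop:boolean} for directed connectivity, which is
all that the proof of Theorem~\ref{thm:conn} uses.
\end{proof}

\section{Conclusions}

For truth values, a first-order update can replace the recursion in reachability. For
provenance computed by semiring operations in polynomial size, it cannot. Over absorptive
semirings, going back to the general expression and evaluating it again, as
in~\cite{GT17}, has optimal depth for connectivity up to a constant factor, and for
reachability games up to a polynomial. Sect.~\ref{subsec:sanity} shows where the
obstruction lies for directed graphs. It needs both cycles and deletions, and it
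disappears if one adds subtraction or, over the Boolean semiring, the law $x+\bar x=1$.

Several questions remain open. We have not optimized the exponent in
Theorem~\ref{thm:games}, and we do not know whether it can be brought close to $1$. The
number of deletions in our proof is exponential in $C$, while the obvious upper bound only
forces it to be linear. A better dependence might give lower bounds for programs of
subexponential size. Finally, Corollary~\ref{cor:cfl} suggests asking for a classification
of all Datalog programs whose provenance can be maintained in constant depth.

\end{document}
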